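# Gradient Descent Learns Chain Rules on Random Knowledge Graphs: A Threshold at One Example per Entity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when differentiable rule learning finds the correct rule. Differentiable Logic Programming (DLP) minimizes a continuous proxy for rule precision, and its theory gives conditions under which local minima are symbolic rules. We determine which rules they are. An unknown chain rule of length $L$ over $K$ predicates is planted in a random knowledge graph with $n$ entities, and about $m$ of its consequences are observed, along with false positives. If $m\ge n^{1+\epsilon}$, the planted rule is the only stationary point, and projected gradient descent reaches it from every initialization in polynomial time, even among superpolynomially many candidates. The exponent 1 is optimal: below it, with predicates of degree $d$, the objective has $K^{(1+o(1))\log_d(n/m)}$ strict local minima. Nevertheless, one pass of block coordinate descent from uniform attentions recovers the rule from about $d^{L/2}<\sqrt n$ examples.

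## 1 INTRODUCTION

Finding the structure of a rule is the central difficulty of inductive logic programming (ILP). Even for chain rules there are $K^L$ candidates. Differentiable methods replace each choice of predicate by an attention vector and optimize all the vectors with gradients. They rely on the hope that local information leads to a good rule.

The DLP paper (Anonymous) makes this hope specific. Its loss is a log-ratio of witness counts on positive and negative examples. Its Theorem 4.4 gives conditions under which every local minimum is one-hot, and its Corollary 4.5 argues that minimizing the loss nearly maximizes precision. Neither statement says whether a *local* minimum is a good rule, or whether a gradient method finds one. Worst-case hardness makes a distribution-free guarantee unlikely. Random data look unpromising too, since a rule with a single wrong predicate already has vanishing precision.

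In this paper, we show that these vanishing precisions are ordered. Each further correct predicate at either end of a rule raises its precision by a small amount, and the ratio objective detects the increase. We find the number of examples above which this ordering governs the entire landscape, and we count the local minima below that number. We then show that soft attentions can follow the ordering with far fewer examples. To our knowledge, these are the first global recovery guarantees for differentiable learning of chain rules.

## 2 RELATED WORK

Classical ILP systems such as FOIL (Quinlan (1990)) search a discrete space. Determinate clauses of constant depth are learnable (Džeroski et al. (1992)). Path-shaped conjunctive queries are not efficiently PAC learnable unless RP = NP, although they are with membership queries (ten Cate et al. (2022)). Our rules are nondeterminate, their depth grows with $n$, and our learner is passive. Random ILP instances have been studied experimentally, with plateaus and failure regions reported (Giordana & Saitta (2000), Botta et al. (2003), Alphonse & Osmani (2008)).

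Products of softly selected adjacency matrices are used for rule learning in Neural LP (Yang et al. (2017)) and DRUM (Sadeghian et al. (2019)). The ratio objective studied here is due to the DLP paper. Later work widens the rule language (Johnson et al. (2025)) or proves expressivity while leaving convergence open (Mejri (2026)). In a different model, Wang et al. (2025) prove a statistical query lower bound for learning compositions of permutations and overcome it with labels for shorter compositions. We use labels for the full rule only.

Our results have analogues in other planted problems. These include benign landscapes (Ge et al. (2016)), counts of local optima (Ben Arous et al. (2019)), successful descent despite spurious minima (Sarao Mannelli et al. (2019)), and staircase learning (Abbe et al. (2022)). The proofs use tangle-free walk counting (Friedman (2008), Bordenave et al. (2018)) and the convex distance inequality of Talagrand (1995).

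## 3 PRELIMINARY

### 3.1 CHAIN RULES AND THE DLP OBJECTIVE

A knowledge graph $G$ is a set of facts $P_k(x,y)$ with $k\in[K]$ and $x,y\in[n]$. A word $u\in[K]^L$ denotes the rule body

$$\exists z_1,\dots,z_{L-1}:\ P_{u_1}(x,z_1)\wedge P_{u_2}(z_1,z_2)\wedge\dots\wedge P_{u_L}(z_{L-1},y).$$

Let $N_u(x,y)$ be its number of witnesses, which we call $u$-walks from $x$ to $y$. Given probability vectors $W=(W_1,\dots,W_L)$ on $[K]$, DLP computes

$$\psi_W(x,y)=\sum_u\Big(\prod_i W_{iu_i}\Big)N_u(x,y).$$

This is a product of $L$ weighted adjacency matrices, so it and its gradient take polynomial time to evaluate. It is the model that DLP uses for knowledge graph completion.

For a set $\mathcal S_{\mathcal P}$ of positive pairs, define

$$A(W)=\sum_{(x,y)\in\mathcal S_{\mathcal P}}\psi_W(x,y),\qquad T(W)=\sum_{x,y}\psi_W(x,y),\qquad \rho=\frac AT,\qquad \mathcal L=-\log\rho. \tag{1}$$

Up to a constant, $\mathcal L$ is the DLP loss with its default exponents $\alpha=\beta=1$ and the uniform distribution on pairs as the negative distribution. We identify a rule $u$ with its one-hot attentions and write $A_u,T_u,\rho_u$. A *stationary point* is a first-order stationary point on the product of simplices.

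### 3.2 PROBLEM STATEMENT

Each fact $P_k(x,y)$ belongs to $G$ independently with probability $d_k/n$. Write $d_u=\prod_i d_{u_i}$. An arbitrary target word $w\in[K]^L$, which may repeat predicates, defines $Q(x,y)=\mathbf 1[N_w(x,y)\ge1]$. Put $\lambda=d_w/n$.

Given $G$, each pair enters $\mathcal S_{\mathcal P}$ independently with probability

$$q_{xy}=\theta\,(Q(x,y)+\eta),\qquad 0\le\eta\le\lambda,\quad \theta(1+\eta)\le1.$$

Let $\xi_{xy}$ be the indicator of this event, and put $m=\theta nd_w$. Thus there are about $m$ true positives and up to about $m$ false ones. The learner receives $G$, $\mathcal S_{\mathcal P}$ and $L$.

Throughout, $\epsilon,C>0$ are arbitrary constants, $n\to\infty$, and

$$K\ge2,\quad d_k\ge1,\quad Kd_{\max}\le n^{1/(\log\log n)^3},\quad L\le C\log n,\quad n^\epsilon\le d_w\le n^{1-\epsilon},\quad m\ge n^\epsilon .$$

The upper bound on $d_w$ keeps $Q$ sparse. For example, $d_k=2$, $L\approx0.9\log_2n$ and $K\approx\log n$ give $n^{\Theta(\log\log n)}$ candidate rules.

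**Notation.** We write $f\lesssim g$ for $f\le n^{o(1)}g$, and $\tilde O(g)$ for a quantity whose absolute value is $\lesssim g$. We write $f\ll g$ if $|f|\le n^{-c}g$ for a constant $c>0$. All bounds are uniform over words, entities and attentions. "Whp" means with probability $1-o(1)$.

## 4 ANALYSIS OF THE MODEL

### 4.1 OVERVIEW

**Example 4.1.** *Suppose the target is WorksAt, LocatedIn, CityOf. Consider a candidate that starts with WorksAt and continues with unrelated predicates. Its endpoint $y$ is essentially random. However, its start $x$ has an employer, so $Q(x,y)$ is more likely than for a random pair. If the second predicate is also right, that employer has a location, and the probability rises again.*

To quantify this, fix distinct entities $z_0,\dots,z_L$. Let $H_u$ be the path with facts $P_{u_j}(z_{j-1},z_j)$. For $p+s<L$, let $H_{p,s}$ consist of the first $p$ and last $s$ facts of $H_w$. Let $\pi_u$ and $\pi(p,s)$ be the probabilities that $Q(z_0,z_L)$ holds in $G\cup H_u$ and in $G\cup H_{p,s}$, respectively. Clearly $\pi(p,s)$ is nondecreasing in both arguments. Let $D^-_p$ and $D^+_s$ be the products of the degrees of the first $p$ and last $s$ letters of $w$.

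**Proposition 4.2** (Precision staircase).

*(a) We have $\pi(0,0)\ge(1-o(1))\lambda$. If $p+s+1<L$, then $\pi(p+1,s)-\pi(p,s)\ge(1-o(1))\lambda/D^-_{p+1}$, and symmetrically in $s$.*

*(b) If the longest common prefix and suffix of $u\ne w$ with $w$ have lengths $p$ and $s$, then*

$$0\le\pi_u-\pi(p,s)\lesssim\frac1n,\qquad \pi_u\le\sum_{p'\le p,\ s'\le s}\frac{\lambda}{D^-_{p'}D^+_{s'}}+\tilde O\Big(\frac1n\Big)\lesssim\lambda .$$

*(c) If $u\neq w$ and $p_0+s_0<L$, then $\pi_u\le\pi(p_0,s_0)+\tilde O\big(\lambda/\min(D^-_{p_0},D^+_{s_0})\big)$.*

The next proposition transfers these estimates to a single graph, for all $K^L$ rules at once. Normalize the counts by

$$t_u=\frac{T_u}{nd_u},\qquad a_u=\frac{A_u}{\theta nd_u},\qquad \bar a_u=\mathbb E[a_u\mid G].$$

**Proposition 4.3** (Uniform concentration). *Whp, $t_u=1+\tilde O(n^{-1/2})$ for all $u$, both $a_w$ and $\bar a_w$ are $1+o(1)$, and for all $u\ne w$,*

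$$\bar a_u=\eta+\pi_u+\lambda\,\tilde O\big((d_ud_w)^{-1/2}+n^{-1/2}+d_w^{-1}\big), \tag{2}$$

$$a_u=\bar a_u+\lambda\,\tilde O\big(\sqrt{\varepsilon_u}+\varepsilon_u\big),\qquad \varepsilon_u=\frac n{md_u}+\frac1m . \tag{3}$$

These estimates suggest the threshold. Suppose all degrees equal $d$. A rule can be corrected from both ends, so the smallest step needed lies in the middle and has relative height about $d^{-L/2}$. The relative sampling noise is $\sqrt{n/(md^L)}$. Their ratio is $\sqrt{m/n}$, whatever the length of the rule.

### 4.2 THE LANDSCAPE

**Theorem 4.4** (No spurious stationary points). *Let $m\ge n^{1+\epsilon}$. Whp, $\mathcal L$ is finite everywhere and $w$ is its only stationary point. Moreover, for every initialization and every step size $\tau>0$, the Euclidean projected gradient iteration*

$$W\leftarrow\Pi\big(W-\tau\nabla\mathcal L(W)\big)$$

*reaches $w$ exactly within $L\lceil\sqrt n/\tau\rceil$ steps and stays there.*

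In particular, $L$ large steps suffice. The following theorem shows that the exponent in the sample size cannot be lowered.

**Theorem 4.5** (Number of local minima). *Let all degrees equal $d\ge2$, and let $n^{1+\epsilon}/d^L\le m\le n^{1-\epsilon}$. Whp, the number of strict local minima of $\mathcal L$ is*

$$K^{(1+o(1))\log_d(n/m)} .$$

*They are all one-hot, and each of them other than $w$ has $\rho_u\lesssim\lambda\rho_w$.*

### 4.3 LEARNING BELOW THE THRESHOLD

A uniform attention averages over many rules, which reduces sampling noise. The following form of block coordinate descent takes advantage of this.

**Sweep.** Start with all attentions uniform and all positions unfixed. Repeat $L$ times:

1. Compare the products of the empirical degrees $|P_k|/n$ of the predicates fixed so far at the left and right ends. Let $i$ be the next position at the end with the smaller product.
2. Fix $W_i$ to the one-hot vector with the smallest loss, keeping the other attentions unchanged.

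Since $A$ and $T$ are linear in $W_i$, step 2 minimizes $\mathcal L$ over that block. It needs only the gradients of $A$ and $T$.

**Theorem 4.6** (Recovery from few examples). *If $m\ge n^\epsilon\sqrt{d_w}$, then whp the sweep returns $w$.*

**Corollary 4.7** (Comparison with discrete search). *Let all degrees equal $d\ge2$, let $w$ be uniformly random, and let $m\ge n^\epsilon d^{L/2}$. The sweep succeeds whp with $L$ gradient evaluations. An adaptive algorithm that sees the data only through the scores $\rho_u$ of $R$ rules $u\in[K]^L$ succeeds with probability at most*

$$(R+1)\big(K^{-L}+6md^L/n\big)+o(1).$$

For $K=d=2$, $2^L=\sqrt n$ and $m=n^{0.26}$, this compares $O(\log n)$ gradients with $\Omega(n^{0.24})$ rule evaluations. The comparison concerns numbers of evaluations, not running times.

### 4.4 THE EXPONENTS

The general DLP loss is $-\log A(W^\alpha)+\log T(W^\beta)$, with entrywise powers. Its sparsity theorem assumes $\alpha>\beta>1$, while its experiments use $\alpha=\beta$.

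**Proposition 4.8.** *Under the hypothesis of Theorem 4.4, the following hold whp. If $\alpha=\beta>0$, then $w$ is the only local minimum. If $\alpha>\beta>1$, then all $K^L$ rules are strict local minima.*

## 5 CONCLUSION

On random knowledge graphs, the DLP objective loses its spurious local minima at $n^{1+o(1)}$ positive examples, and soft initialization recovers the rule well before that point. The results are asymptotic. They assume independent facts, one target rule of known length, and no inverse predicates in the rule vocabulary. They do not cover softmax parameters trained with Adam, and we do not claim that the sample size in Theorem 4.6 is optimal. Programs with several rules are a natural next case.

## A COUNTING WALKS

In the proofs, a letter may be any of the following:

- $k$, a forward step along a $P_k$ fact, with degree $d_k$;
- $k^{-1}$, a backward step along a $P_k$ fact, with degree $d_k$;
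- $*$, a forward step along any fact, with degree $d_*=\sum_kd_k$.

For a word $v$, let $d_v$ be the product of the degrees of its letters. All walks are non-backtracking, meaning that no step reverses the previous one. This is automatic for forward walks.

When speaking of cycles, we regard facts as the edges of an undirected multigraph. Put $\ell=\lceil(\log\log n)^2\rceil$. A graph is *tangle-free* if each connected subgraph with at most $3\ell$ edges has at most one cycle. Let $\mathcal T$ be the event that $G$ is tangle-free.

**Lemma A.1.**

*(a) A connected graph with at most one cycle has at most two walks of a given length between two given vertices.*

*(b) A tangle-free graph with $\log^{O(1)}n$ vertices has $n^{o(1)}$ walks of length at most $2L$.*

*(c) If $H$ is a forest with $O(L)$ vertices, then $G\cup H$ is tangle-free with probability $1-\tilde O(1/n)$.*

**Proof:** (a) This is clear for a tree. Otherwise the universal cover is a line with trees attached. Fix a lift of the start. Walks correspond to lifts of the end, which are attached to the line at equally spaced points. At most one is attached at the same point as the start, and it is then strictly the closest. On each side of that point, distances strictly increase.

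(b) By (a), at most two walks of a given length at most $\ell$ join two given vertices. Cut a walk into pieces of length at most $\ell$. With $h$ vertices there are at most $(2L+1)h(2h)^{\lceil2L/\ell\rceil}=n^{o(1)}$ walks.

(c) A violating subgraph has at most $3\ell$ edges and more edges than vertices. Since $H$ is a forest, it also has more edges outside $H$ than vertices outside $H$. Up to naming the latter, there are $(KL\ell)^{O(\ell)}$ such subgraphs. Each has expected count at most $d_{\max}^{3\ell}/n$. ∎

Now let $H$ be a fixed set of vertices together with facts among them, at most $\log^5n$ of each. For a potential walk $\gamma$, let $p_H(\gamma)$ be the probability that $\gamma\subseteq G\cup H$. The *excess* of $\gamma$ is its number of distinct facts outside $H$ minus its number of distinct vertices outside $H$.

A step is *new* if it uses a fact outside $H$ for the first time. A vertex is *seen* if it lies in $H$ or was visited earlier. After arriving at an unseen vertex, a walk can only continue with a new step. The new steps therefore split into *runs*, each of which stops on reaching a seen vertex or at the end of the walk. The excess equals the number of runs that reach a seen vertex, minus one if the walk starts outside $H$.

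**Lemma A.2** (Extension bound). *Let $|v|\le2L$ and $r\ge-1$. The sum of $p_H(\gamma)$ over $v$-walks of excess $r$ with $H\cup\gamma$ tangle-free is*

$$\lesssim d_v\,(\log^{12}n/n)^r,$$

*uniformly in $r$. If the new steps are required to lie in a given set $J$ of positions, $d_v$ may be replaced by $\prod_{j\in J}d_{v_j}$.*

**Proof:** Forget the names of the vertices outside $H$ and the predicates on the facts outside $H$, and call what remains the shape of $\gamma$. There are at most $r+2$ runs. Each is specified by its two ends and its length, with at most $\log^{12}n$ choices. The runs determine the multigraph $H\cup\gamma$, in which Lemma A.1(b) leaves $n^{o(1)}$ choices for the walk.

Given a shape, naming each outside vertex contributes a factor of at most $n$. Summing over the predicates allowed at a new step $j$ contributes at most $d_{v_j}/n$. The product is at most $n^{-r}\prod_{j\text{ new}}d_{v_j}$, and all degrees are at least 1. ∎

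We use three consequences repeatedly, always for walks with $H\cup\gamma$ tangle-free.

- The sum over all walks is $\lesssim nd_v$.
- Walks that start in $H$ or repeat a vertex have excess at least 0. Their sum is $\lesssim d_v$.
- For walks with both ends in $H$, the excess is the number of runs. Those of excess 0 lie in $H$ and number $n^{o(1)}$. Their total sum is $\lesssim1+d_v/n$.

Expectations on $\mathcal T$ that involve several walks are bounded by adding the walks to $H$ one at a time.

**Lemma A.3** (Uniform counts). *There is an event $\mathcal G\subseteq\mathcal T$ with $\Pr(\mathcal T\setminus\mathcal G)\le e^{-\frac12\log^3n}$ on which, for every word $v$ with $1\le|v|\le2L$:*

*(i) there are $\lesssim d_v$ $v$-walks from each vertex;*

*(ii) there are $\lesssim1+d_v/n$ $v$-walks between each pair of vertices;*

*(iii) there are $\lesssim d_v$ closed $v$-walks in total.*

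**Proof:** Let $X$ be one of these counts and $b$ its stated bound. Start with $H$ equal to the specified vertices and add $t=\lceil\log^3n\rceil$ walks in turn. The consequences above give $\mathbb E[\mathbf 1_{\mathcal T}X^t]\le(Bb)^t$ for some $B=n^{o(1)}$. Hence $\Pr(\mathcal T,\ X>eBb)\le e^{-t}$. There are only $e^{O(\log^2n)}$ counts. ∎

## B PROOF OF PROPOSITION 4.2

**Part (a).** Consider the paths $\zeta$ from $z_{p+1}$ to $z_L$ with word $w_{p+2}\cdots w_L$ whose inner vertices are distinct and avoid $z_0,\dots,z_L$. Their probabilities sum to $(1-o(1))\lambda/D^-_{p+1}$.

Condition on $\zeta\subseteq G$. The forest $H_{p+1,s}\cup\zeta$ contains exactly one $w$-walk from $z_0$ to $z_L$. Any other such walk has excess at least 1 over this forest. By Lemmas A.1(c) and A.2, another one exists with probability $\lesssim\lambda+1/n$, which is $o(1)$. Also, the fact $P_{w_{p+1}}(z_p,z_{p+1})$ lies in $G$ with probability $o(1)$.

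Outside these two exceptions, $Q(z_0,z_L)$ holds in $G\cup H_{p+1,s}$ and fails in $G\cup H_{p,s}$. The resulting events are disjoint for different $\zeta$, because the walk is unique. Summing over $\zeta$ proves the increment bound. The same argument with paths from $z_0$ to $z_L$ bounds $\pi(0,0)$. Reversing all facts and words exchanges prefixes and suffixes.

**Parts (b) and (c).** Since $H_{p,s}\subseteq H_u$, we have $\pi_u\ge\pi(p,s)$. For the upper bounds, classify the $w$-walks from $z_0$ to $z_L$ by their excess over $H_u$. Excess 0 is impossible since $u\ne w$. By Lemmas A.1(c) and A.2, a walk of excess at least 2 exists with probability $\lesssim1/n+d_w/n^2\lesssim1/n$.

A walk of excess 1 follows $H_u$ to some $z_{p'}$ and then makes its only run. The run cannot end at one of its own inner vertices, since a forward walk would then be trapped on a cycle. It cannot end at $z_j$ with $j\le p'$, since the walk would then need all $L$ facts of $H_u$ in addition to the run. So it ends at some $z_{L-s'}$ beyond $z_{p'}$, and the walk follows $H_u$ from there.

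The labels force $p'\le p$ and $s'\le s$. The expected number of such runs is at most $\lambda/(D^-_{p'}D^+_{s'})$. These walks lie in $G\cup H_{p,s}$, which proves (b). Those with $p'\le p_0$ and $s'\le s_0$ lie in $G\cup H_{p_0,s_0}$, and summing over the remaining $(p',s')$ proves (c). ∎

## C PROOF OF PROPOSITION 4.3

Let $Z_u=\sum_{x,y}N_u(x,y)Q(x,y)$, so that $\bar a_u=(Z_u+\eta T_u)/(nd_u)$ and $Z_w=T_w$.

**Means.** There are $(1-O(L^2/n))n^{L+1}$ potential $u$-walks with distinct vertices. Each is present with probability $d_un^{-L}$, and conditioning on one amounts to adding a copy of $H_u$ to $G$. Under this conditioning, $\mathcal G$ fails with probability $\lesssim1/n$. This follows from Lemmas A.1(c) and A.3, because $n^L=e^{O(\log^2n)}$. Walks that repeat a vertex contribute $\lesssim d_u$ in expectation on $\mathcal T$. Since $\Pr(\mathcal G)=1-\tilde O(1/n)$,

$$\mathbb E[Z_u\mid\mathcal G]=nd_u\pi_u+\tilde O(d_u),\qquad \mathbb E[T_u\mid\mathcal G]=nd_u+\tilde O(d_u). \tag{4}$$

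**Sensitivity.** Fix $G\in\mathcal G$ and $u\ne w$. A *certificate* is a $u$-walk and a $w$-walk in $G$ with the same ends. Let $c_e$ count the certificates that contain the fact $e$. For every other graph $G'$,

$$Z_u(G)-Z_u(G')\le\sum_{e\in G\setminus G'}c_e. \tag{5}$$

A certificate has type $(p',s')$ if its two walks share exactly their first $p'$ and last $s'$ facts. Put $E=D^-_{p'}D^+_{s'}$. Following one middle part forward and the other backward gives a closed walk, all of whose rotations are non-backtracking. Its word $v$ has $d_v=d_ud_w/E^2$.

By Lemma A.3(iii) and (i), there are $\lesssim Ed_v$ certificates of this type. To count those containing $e$, choose the position of $e$ and build the certificate outward from it. The shared ends cost $\lesssim E$ by (i). The closed walk now has a specified vertex, so it costs $\lesssim1+d_v/n$ by (ii).

Each certificate has at most $2L$ facts, so the sum of squared counts for this type is $\lesssim Ed_v\cdot E(1+d_v/n)$. There are at most $L^2$ types, and Cauchy–Schwarz gives

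$$\sum_ec_e^2\lesssim d_ud_w\,(1+d_ud_w/n). \tag{6}$$

For $T_u$, with any $u$, let $c_e$ count the $u$-walks through $e$. The analogue of (5) holds. By (i), $c_e\lesssim d_u$ and $\sum_ec_e\lesssim nd_u$, so $\sum_ec_e^2\lesssim nd_u^2$.

**Concentration.** We use Talagrand's inequality in the following form. Let $\mathcal A,\mathcal B$ be events in a product space. Suppose each point of $\mathcal B$ has weights $c_e\ge0$, with $\sum_e c_e^2\le\sigma^2$, such that it differs from every point of $\mathcal A$ on coordinates of total weight at least $z\sigma$. Then $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-z^2/4}$.

Apply this to $\mathcal G\cap\{Z_u\le b\}$ and $\mathcal G\cap\{Z_u\ge b+z\sigma\}$, with $\sigma^2$ the bound in (6). Conditionally on $\mathcal G$, it follows that $Z_u$ deviates from its median by $z\sigma$ with probability $O(e^{-z^2/4})$. The median is therefore within $O(\sigma)$ of the mean. The same holds for $T_u$.

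Take $z=\log^2n$ and a union bound over $u$. With (4), we obtain whp

$$T_u=nd_u+\tilde O(\sqrt n\,d_u),\qquad Z_u=nd_u\pi_u+\tilde O\big(\sqrt{d_ud_w}+d_ud_w/\sqrt n+d_u\big)\quad(u\ne w).$$

These give (2) and the claims about $t_u$ and $\bar a_w$.

**Sampling.** Given $G$, the variable $A_u$ is a sum of independent nonnegative terms. Each is $\lesssim1+d_u/n$ by Lemma A.3(ii). For $u\ne w$, its mean is $\lesssim md_u/n$. Bernstein's inequality, at failure probability $e^{-\log^3n}$, gives (3). For $u=w$, the mean is $(1+o(1))m$ and the terms are $\lesssim1$, so $a_w=1+o(1)$. ∎

## D PROOF OF THEOREM 4.4

A *stage* consists of numbers $p,s$ with $p+s<L$ and a position $i\in\{p+1,L-s\}$. The first $p$ and last $s$ positions are *fixed*. The remaining positions other than $i$ are *free*. A rule or an attention is *consistent* with the stage if it equals $w$ on the fixed positions.

By symmetry we treat $i=p+1$, and put $D=D^-_p$ and $k^*=w_i$. The stage is *balanced* if $D\le2D^+_s$. In that case $D^2\le2\min(d_u,d_w)$ for every consistent $u$. Hence $n^{-1/2}\ll1/D$ and $1/n\ll\lambda/D$, and (2) gives

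$$\bar a_u-\eta-\pi_u\ll\lambda/D\qquad\text{for all consistent }u\ne w. \tag{7}$$

**Lemma D.1** (The gradient selects the correct predicate). *Assume the conclusions of Proposition 4.3. Consider a balanced stage at which $\varepsilon_uD^2\ll1$ for every consistent $u$. At every consistent $W$, the loss is finite and*

$$\frac{\partial\mathcal L}{\partial W_{ik}}-\frac{\partial\mathcal L}{\partial W_{ik^*}}\ge\frac2{\sqrt n}\qquad\text{for all }k\ne k^*.$$

**Proof:** For an assignment $f$ to the free positions, let $u(k,f)$ be the consistent rule with $k$ at position $i$. If $k\ne k^*$, its common prefix with $w$ has length $p$. Its common suffix has a length $s_f$ that does not depend on $k$. Put $b_f=\eta+\pi(p,s_f)$, so that $(1-o(1))\lambda\le b_f\lesssim\lambda$. Proposition 4.2, (3) and (7) give

$$a_{u(k,f)}-b_f\ll\lambda/D\quad(k\ne k^*),\qquad a_{u(k^*,f)}-b_f\gtrsim\lambda/D. \tag{8}$$

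For the second bound there are two cases. If $u(k^*,f)=w$, use $a_w=1+o(1)$. Otherwise the common prefix has length at least $p+1$ and the common suffix still has length $s_f$, so Proposition 4.2(a) applies.

Let $W^k$ be $W$ with block $i$ set to the one-hot vector for $k$. Let $\nu(f)\propto\prod_{j\text{ free}}W_{jf_j}d_{f_j}$. Then

$$y_k:=\frac{\rho(W^k)}\theta=\frac{\mathbb E_\nu\, a_{u(k,f)}}{\mathbb E_\nu\, t_{u(k,f)}}. \tag{9}$$

The denominator is $1+\tilde O(n^{-1/2})$. By (8), the $y_k$ with $k\ne k^*$ are positive and $\lesssim\lambda$, and they differ from each other by at most some $\delta\ll\lambda/D$. Also $y_{k^*}-y_k\gtrsim\lambda/D$.

Put $y=\rho(W)/\theta$ and $\chi_k=T(W^k)/T(W)\in[1/(2d_{\max}),\,2d_{\max}]$. Since $A$ and $T$ are linear in $W_i$, the number $y$ is a convex combination of the $y_k$, and

$$g_k:=\partial\mathcal L/\partial W_{ik}=\chi_k(1-y_k/y).$$

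For $k\ne k^*$ we have $y_k-\delta\le y\le y_{k^*}$. Therefore

$$y(g_k-g_{k^*})=\chi_k(y-y_k+\delta)+\chi_{k^*}(y_{k^*}-y)-\chi_k\delta\ \ge\ \frac{y_{k^*}-y_k}{2d_{\max}}-2d_{\max}\delta\ \ge\ \frac{y_{k^*}-y_k}{4d_{\max}}.$$

Dividing by $y\le y_{k^*}$ gives $g_k-g_{k^*}\gtrsim1-y_k/y_{k^*}\gtrsim1/D$. Finally, $n^{-1/2}\ll1/D$. ∎

We now apply one projected gradient step. Put $h=\tau/\sqrt n$. Projection onto a simplex subtracts a common constant and takes positive parts. By Lemma D.1, there is a number $c$ such that the updated block satisfies

$$W'_{ik^*}=(W_{ik^*}+c)_+,\qquad W'_{ik}\le(W_{ik}+c-2h)_+\quad(k\ne k^*).$$

If $c\ge h$, the correct coordinate grows by at least $h$. Otherwise every wrong coordinate becomes zero or drops by at least $h$. In both cases,

$$W'_{ik^*}\ge\min(1,\ W_{ik^*}+h). \tag{10}$$

Order the positions by always extending the end of $w$ with the smaller degree product. All the resulting stages are balanced. When $m\ge n^{1+\epsilon}$, they also satisfy $\varepsilon_uD^2\le2(n+d_w)/m\ll1$. At the first stage every $W$ is consistent, so $\mathcal L$ is finite everywhere.

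By (10) and induction, once the earlier blocks are correct, the next block becomes correct within $\lceil1/h\rceil$ steps. It then remains correct, whatever the later blocks do. Thus every trajectory reaches $w$ within $L\lceil\sqrt n/\tau\rceil$ steps. Stationary points are exactly the fixed points of the iteration, so $w$ is the only one. ∎

## E PROOF OF THEOREM 4.5

Put $h_*=\log_d(n/m)$ and $\mu=md^L/n=\theta d^{2L}$. The assumptions give

$$n^\epsilon\le\mu\le d^Ln^{-\epsilon},\qquad \epsilon(\log\log n)^3\le h_*<L,\qquad \varepsilon_u\le2/\mu.$$

Since $d\ge2$, the sum in Proposition 4.2(b) is at most $4\lambda$. Propositions 4.2 and 4.3 show that whp

$$a_u/\lambda,\ \ \bar a_u/\lambda\ \in[1-o(1),\,5+o(1)]\qquad\text{for all }u\ne w. \tag{11}$$

This proves $\rho_u\lesssim\lambda\rho_w$. It remains to count the minima. Fix a constant $\delta\in(0,1)$.

**Upper bound.** Along a segment within one block, $\rho$ is a ratio of affine functions and hence monotone. So strict local minima are one-hot.

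At a balanced stage with $L-p-s\ge(1+\delta)h_*$, we have $\varepsilon_uD^2\le4(m/n)^\delta\ll1$. By (10) and induction, every stationary point agrees with $w$ outside a fixed interval of fewer than $(1+\delta)h_*$ positions. There are therefore at most $K^{(1+\delta)h_*}$ strict local minima.

**Lower bound.** Let $h=\lfloor(1-\delta)h_*\rfloor$, $p_0=\lfloor(L-h)/2\rfloor$ and $s_0=L-h-p_0$. Let $\mathcal U$ consist of the $K^h$ rules that agree with $w$ in the first $p_0$ and last $s_0$ positions.

Call two rules *neighbors* if they differ in one position. A rule whose score exceeds those of all its neighbors is a strict local minimum, because the loss has positive derivative along every edge at that vertex.

Draw $M=(KL)^{C_1}$ uniform rules from $\mathcal U$, independently of each other and of the data, where $C_1$ is a large constant. Note that $M=n^{o(1)}$ and $M=K^{o(h)}$. Whp these rules and $w$ are at pairwise Hamming distance at least 3. Fix such a draw, and let $\mathcal F$ consist of the drawn rules and their neighbors. We show that whp one of the drawn rules beats all its neighbors.

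*Step 1: the scores are nearly independent.* For $v\in\mathcal F$, let $\mathcal C_v$ be the set of pairs joined by exactly one walk with a word in $\mathcal F$, that word being $v$. These sets are disjoint. Put $R_v=\sum_{(x,y)\notin\mathcal C_v}N_v(x,y)\xi_{xy}$.

A walk counted by $R_v$ has the same ends as a second walk with a word in $\mathcal F$. The union of two distinct walks with the same ends has total excess at least 0. Adding a $w$-walk with those ends makes the total excess at least 1, by Lemma A.1(a). Since $q_{xy}\le\theta(N_w(x,y)+\eta)$, Lemma A.2 gives

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{v\in\mathcal F}R_v\Big]\lesssim\theta\,\big(d^{3L}/n+\eta d^{2L}\big)\le2\mu\lambda .$$

By Markov's inequality, whp $\mathbb E[R_v\mid G]\lesssim\mu\lambda$ for all $v\in\mathcal F$. Since $N_v\lesssim1$ on $\mathcal G$, the conditional variances obey the same bound. Chebyshev's inequality then gives $R_v-\mathbb E[R_v\mid G]\ll\sqrt\mu$ for all $v\in\mathcal F$, whp.

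The variables $Y_v=\sum_{(x,y)\in\mathcal C_v}(\xi_{xy}-q_{xy})$ are independent given $G$. By (11) and $\theta=o(1)$, their variances lie in $[\mu/2,6\mu]$. We also have $\sqrt\mu\,(d^{-L}+n^{-1/2})\ll1$, so Proposition 4.3 yields

$$nd^L\rho_v=\frac\mu\lambda(\eta+\pi_v)+Y_v+o(\sqrt\mu)\qquad(v\in\mathcal F). \tag{12}$$

*Step 2: the noise exceeds the staircase.* For a drawn rule $u$ and any $v\in\mathcal F$, Proposition 4.2(b,c) gives

$$\frac\mu\lambda(\pi_v-\pi_u)\lesssim\mu d^{-p_0}\lesssim\sqrt\mu\,\sqrt{md^h/n}\ll\sqrt\mu .$$

Let $z=5\sqrt{\log(KL)}$. By (12), $u$ beats its neighbors if $Y_u>(z+1)\sqrt\mu$ and $Y_v<z\sqrt\mu$ for every neighbor $v$.

The Berry–Esseen theorem approximates each $Y_v$ by a Gaussian with error $O(\mu^{-1/2})\ll1$. The event just described therefore has conditional probability at least $(KL)^{-C_2}$, for an absolute constant $C_2$. These events are conditionally independent for the $M$ drawn rules. With $C_1=C_2+1$, whp one of them occurs.

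*Step 3: counting.* On any data set where less than a fraction $M^{-2}$ of $\mathcal U$ are strict local minima, the draw contains one with probability at most $1/M$. By Step 2, such data sets have probability $o(1)$. Hence whp there are at least $K^h/M^2=K^{(1-\delta-o(1))h_*}$ strict local minima. Since $\delta$ was arbitrary, the theorem follows. ∎

## F PROOF OF THEOREM 4.6 AND COROLLARY 4.7

Whp the empirical degrees are $d_k(1+\tilde O(n^{-1/2}))$. So the sweep visits only balanced stages for as long as it is correct. It suffices to show that whp $\rho(W^{k^*})>\rho(W^k)$ for every balanced stage and every $k\ne k^*$, where $W$ is consistent and uniform on the free positions. There are only $n^{o(1)}$ such comparisons.

Fix one, with $i=p+1$. Let $v^k$ be the word with the letters of $w$ in the fixed positions, $k$ in position $i$, and $*$ in the free positions. Define

$$X_k=\frac{N_{v^k}}{d_{v^k}},\qquad \Delta=X_{k^*}-X_k,\qquad \omega=\frac1{d_{v^{k^*}}},\qquad \kappa=\omega d_w,\qquad \Gamma=\kappa+\frac\lambda D .$$

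The numerator in (9) is $S_k=(\theta n)^{-1}\sum_{x,y}\xi_{xy}X_k(x,y)$. The number $\kappa$ is the $\nu$-probability that all free letters are correct.

By (7), the bounds (8) hold with $\bar a$ in place of $a$, for any $m$. The correct assignment $f$ contributes a gap of $1-o(1)$, and every other assignment contributes $\gtrsim\lambda/D$. Hence

$$\mathbb E[S_{k^*}-S_k\mid G]\gtrsim\Gamma,\qquad \mathbb E[S_k\mid G]\lesssim\lambda. \tag{13}$$

To bound the variance, we use cancellation between the two terms of $\Delta$.

**Lemma F.1.** *If $H$ has $O(L)$ vertices and facts and contains $x$ and $y$, then*

$$\big|\mathbb E[\mathbf 1_{\mathcal T}\Delta(x,y)\mid H\subseteq G]\big|\lesssim\omega+\frac1{nD}.$$

**Proof:** The expectation is a sum over $v\in\{v^{k^*},v^k\}$ and over $v$-walks $\gamma$ from $x$ to $y$, with terms

$$\pm\, d_v^{-1}\,p_H(\gamma)\,\Pr(G\cup H\cup\gamma\text{ is tangle-free}).$$

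Suppose step $i$ goes from $z$ to $z'$. Call $\gamma$ *switchable* if neither $P_{k^*}(z,z')$ nor $P_k(z,z')$ belongs to $H$ or is used at another step.

Exchanging these two facts pairs up the switchable walks. It reverses the sign and preserves $p_H(\gamma)/d_v$. If neither fact lies in $G$, it also preserves the unlabelled graph $G\cup H\cup\gamma$. The last factor therefore changes by at most $2d_{\max}/n$, and it vanishes for both walks unless $H\cup\gamma$ is tangle-free. By Lemma A.2, switchable walks contribute $\tilde O((\omega+1/n)/n)$, which is within the claimed bound.

Among the other walks, those of excess 0 contribute $\lesssim\omega$, and those of excess at least 2 contribute $\lesssim n^{-2}$. A walk of excess 1 has a single run, occupying steps $j_1,\dots,j_2$. For given $j_1,j_2$, the contribution is

$$\lesssim\frac1{nd_v}\prod_{j=j_1}^{j_2}d_{v_j}=\frac1n\prod_{j\notin[j_1,j_2]}d_{v_j}^{-1}. \tag{14}$$

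If $j_1\ge i$, this is at most $1/(nD)$. If $j_2<i$, it is at most $D/(nd_v)\lesssim\omega$.

It remains to treat $j_1<i\le j_2$. Step $i$ then starts at an inner vertex of the run, so it starts outside $H$. As $\gamma$ is not switchable, it must use the same fact again after the run. The run ends in $H$, since otherwise the walk would be trapped. Each of its inner vertices has only one incoming fact in $H\cup\gamma$. So after step $j_2$ the walk must retrace steps $j_1,\dots,i$.

A letter that permits a predicate has at least the degree of that predicate. Hence $\prod_{j>j_2}d_{v_j}\ge d_{w_{j_1}}\cdots d_{w_{i-1}}$, and (14) is again at most $1/(nD)$. Summing over $j_1,j_2$ proves the lemma. ∎

In $\sum_{x,y}(N_w+\eta)\Delta\cdot\Delta$, expand the first two factors into walks. Let $H$ be the union of these walks with $\{x,y\}$. By Lemma A.2, the total absolute weight of the terms with $H$ tangle-free, including $\Pr(H\subseteq G)$, is $\lesssim(nd_w+\eta n^2)(\omega+1/n)$. Lemma F.1 handles the last factor. Since $\eta n^2\le nd_w$,

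$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{x,y}(N_w+\eta)\Delta^2\Big]\lesssim nd_w\Big(\omega+\frac1n\Big)\Big(\omega+\frac1{nD}\Big)=\frac n{d_w}(\kappa+\lambda)\Gamma\le\frac n{d_w}D\Gamma^2 .$$

By Markov's inequality, whp the following holds for all comparisons at once:

$$\operatorname{Var}(S_{k^*}-S_k\mid G)\le\frac1{\theta n^2}\sum_{x,y}(N_w+\eta)\Delta^2\lesssim\frac Dm\,\Gamma^2\ll\Gamma^2 .$$

The last step uses $D\le\sqrt{2d_w}$ and $m\ge n^\epsilon\sqrt{d_w}$.

By (13) and the inequalities of Chebyshev and Markov, whp $S_{k^*}-S_k\gtrsim\lambda/D$ and $S_k\lesssim\lambda$ in every comparison. The denominators in (9) are $1+\tilde O(n^{-1/2})$, and $n^{-1/2}\ll1/D$. Hence $\rho(W^{k^*})>\rho(W^k)$, which proves Theorem 4.6. ∎

**Proof of Corollary 4.7:** The first claim is Theorem 4.6. For the second, fix the algorithm's random choices and answer all its queries with zero. Its queries and its output form a list of at most $R+1$ rules, independent of $w$ and the data.

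The real execution can succeed only if the list contains $w$ or a rule $u\ne w$ with $A_u>0$. The first event has probability at most $(R+1)K^{-L}$. By (2) and Proposition 4.2(b), whp every $u\ne w$ satisfies $\Pr(A_u>0\mid G)\le\mathbb E[A_u\mid G]\le6md^L/n$. A union bound finishes the proof. ∎

## G PROOF OF PROPOSITION 4.8

The ratio $\rho$ is unchanged when a block is rescaled, and $W_i\mapsto W_i^\alpha/\|W_i^\alpha\|_1$ is a homeomorphism of the simplex that fixes its vertices. The case $\alpha=\beta$ therefore follows from Theorem 4.4.

Let $\alpha>\beta>1$, and fix the data and a rule $u$. By Theorem 4.4, $A_u$ and $T_u$ are positive. Put $t=\sum_i(1-W_{iu_i})$. As $t\to0$,

$$A(W^\alpha)=A_u\,(1-\alpha t+o(t)),\qquad T(W^\beta)=T_u\,(1-\beta t+o(t)),$$

because the other rules have weights $O(t^\alpha)$ and $O(t^\beta)$, respectively. The loss thus exceeds its value at $u$ by $(\alpha-\beta)t+o(t)$, which is positive for small $t>0$. ∎
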